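# THRIFT: Tight Trade-offs Between Trials and Payments in Learning Rewards for Independent Reporters

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester in a participatory sensing system posts a reward and pays it for every report received. She wants the lowest of $K$ evenly spaced rewards that attracts $d$ reports on average, allowing a relative shortfall $\varepsilon$ and an error probability $\delta$. The STOC-PISCES algorithm of Biswas et al. runs on the order of $\varepsilon^{-2}\ln K\ln(1/\delta)$ trials for this task. Noisy binary search needs fewer, but neither approach controls the money spent during the search.

We determine both costs for at most $N$ independent reporters with unknown monotone response probabilities, when the lowest reward is at least the grid spacing. For every $T\ge \ln K+\ln(K/\delta)/(\varepsilon^2d)$, our strategy THRIFT uses $O(T)$ trials in expectation. Its expected payment is the optimal reward times
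$$O\!\left(\frac{\ln(K/\delta)}{\varepsilon^2}+N+\frac{N\ln K}{\ln(4+\min\{N/d,\;T/\ln K\})}\right).$$
This is worst-case optimal up to absolute constants when $N\ge2d$, $\varepsilon\le1/2$, $\delta\le1/4$ and $K\ge32$. We also find the exact region of achievable leading constants for trials and payments as $K\to\infty$, when $N,d,\varepsilon$ and the reward range are fixed, $\delta\to0$ and $\ln(1/\delta)=o(\ln K)$.

## Introduction

City agencies collect reports of congestion, potholes and similar events by offering residents a reward. The right reward is seldom known in advance, because it depends on who is nearby and how willing they are to respond. Biswas et al. (2015) introduced the PISCES framework for learning it from repeated trials. Their main theorem concerns a bisection strategy, STOC-PISCES. It states that, with high probability, the learned reward is no larger than the optimal one and attracts at least $(1-\varepsilon)d$ reports in expectation.

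That theorem is about the reward used after learning. The trials are paid for as well, and a single generous offer may have to be honoured for the entire population. Three difficulties arise in accounting for this expense.

- *Unknown cost of a trial*: The bill for a trial is the reward times the turnout, and the turnout is the quantity being learned.
- *Conflict between time and money*: Raising the reward step by step rarely overshoots, but is slow. Bisection is fast, but overshoots about half of the time.
- *Count feedback*: A trial returns a count with an unknown distribution. Reducing it to one bit, as coin-based search methods require, loses information.

**Contributions:** We strengthen the main theorem of Biswas et al. for independent reporters, in the model specified below.

Theorem 1 bounds the expected trials and the expected total payment of THRIFT together. The payment is measured against the optimal reward, however large the top reward is. The population size $N$ is never multiplied by $\varepsilon^{-2}$ or by $\ln(1/\delta)$. Theorem 2 shows that the whole trade-off is tight up to absolute constants, under the parameter restrictions in the abstract.

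Theorem 3 gives the exact trade-off on fine grids, with the other parameters fixed and $\delta$ vanishing more slowly than any power of $K$. It is attained by a second strategy, SHARP-THRIFT. In this regime, if $N\ge 2$ and $d<N$, its trial count alone is strictly smaller than that of any method that reduces each count to a bit by a fixed rule. This includes the sharp search algorithm of Gretta and Price (2024) run on such bits.

## Related Work

**Posted price schemes**: Besides Biswas et al. (2015), posted prices have been learned under regret objectives for selling (Kleinberg and Leighton 2003) and for budgeted procurement (Singla and Krause 2013). The former work already searches cautiously, because errors in the two directions have different costs.

**Noisy search and thresholding bandits**: Karp and Kleinberg (2007) introduced search over coins with monotone biases. Cheshire, Ménard, and Carpentier (2020) gave minimax rates for monotone thresholding bandits, and Varude et al. (2025) studied regret versions. The closest result to ours is that of Gretta and Price (2024). They obtain additive dependence on $\ln K$ and $\ln(1/\delta)$, with the optimal constant in front of $\ln K$ for coins. Applied to batches of trials, their algorithm needs $O((1+1/(\varepsilon^2d))\ln(K/\delta))$ trials in our model. We therefore do not claim the order of our trial bound as new. Our additions are the payment bounds, the trade-off, and the exact constants for counts.

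**Cost-aware schemes**: Noiseless search has been studied with outcome-dependent costs (Kapoor and Reingold 1989; Efraimidis 2010) and with distance-dependent costs (Leng and Kempe 2023). The ratio of logarithms in our payment bound has the form familiar from lopsided search trees. Kanarios, Zhang, and Ying (2024) and Wu et al. (2025) study pure exploration with arm costs, without a monotone ordering of the arms.

**Techniques we build on**: Querying a posterior quantile goes back to Horstein (1963) and Burnashev and Zigangirov (1974). Shayevitz and Feder (2011) developed it into posterior matching. We use the queried points as a shortlist for a second search, following Dereniowski, Łukasiewicz, and Uznański (2025) and Gretta and Price (2024). We verify a cheap guess and restart on failure, as do Gu and Xu (2023). The ratio in Theorem 3 is a capacity per unit cost (Verdú 1990), and estimating an unknown channel before using it is standard in feedback communication.

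## THRIFT Framework

### System Overview

In each trial the requester posts a reward, observes the number of reports, and pays for all of them. A strategy chooses rewards adaptively, may use randomness, and eventually returns a reward. As in PISCES, different events are handled in parallel, so we consider one event.

### Reporter Profiles

The rewards are $r_k=r_{\min}+(k-1)\Delta$ for $1\le k\le K$, where $K\ge2$ and $0<\Delta\le r_{\min}$. Thus $r_k/k$ is non-increasing. We write $r_{\max}=r_K$.

A *population* consists of $N$ reporters. When $r_k$ is posted, reporter $i$ is available and responds with probability $p_{i,k}$, which is non-decreasing in $k$. Responses are independent across reporters and trials. The requester knows $N$ but not the probabilities. These may be zero, so $N$ need only be an upper bound on the number of participants.

Let $P_k$ be the law of the count $X$ at reward $r_k$, let $\mu_k$ be its mean, and put $\mu_0=0$. A *turnout law* is the law of a sum of $N$ independent Bernoulli variables. We write $\mathsf B_x$ for the binomial one with mean $x$.

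### System Model and Requirements

The requester specifies $d\in[1,N]$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/4]$. Put $a=(1-\varepsilon)d$. Let $k^*$ be the least index with $\mu_{k^*}\ge d$, or $K$ if there is none, and let $r^*=r_{k^*}$. An index $v$ is *valid* if
$$\mu_{v-1}<d,\qquad\text{and}\qquad \mu_v\ge a\ \text{ or }\ v=K.$$
The first condition says that $r_v\le r^*$. If the demand can be met at all, the second gives $\mu_v\ge(1-\varepsilon)d$. A strategy is *$\delta$-correct* if, on every population, it returns a valid index with probability at least $1-\delta$.

This formulation departs from Biswas et al. in two respects.

First, their algorithm tests the capped score $\min(X/d,1)$, whose mean can be well below 1 when the demand is met. For $d=1$ and two reporters who each respond with probability $1/2$, it is $3/4$. We work with the expected count, which is the quantity in their theorem's statement.

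Second, when the demand cannot be met, their theorem asks for the cheapest reward of exactly maximal mean. No finite procedure can guarantee this, since an arbitrarily small increase of $\mu_K$ can move that answer from $1$ to $K$. We allow the answer $K$ in that case.

## Incentive Strategy

We start from two consequences of independence and monotonicity.

**Observation 1.** *At reward $r_k$, $\ln\mathbb Ee^{tX}\le\mu_k(e^t-1)$ for all real $t$. For $k\le k'$, the total variation distance between $P_k$ and $P_{k'}$ is at most $\mu_{k'}-\mu_k$.*

The first claim follows from $1+x\le e^x$. For the second, couple each reporter's responses monotonically.

**Lemma 1.** *Let $0<g\le\theta$ and $\lambda=g/(2\theta)$. Let $Z$ be the total count in $s$ trials at a reward with mean $\mu$, and let $Y=\lambda(Z-s\theta)$. If $\mu\le\theta-g$, then $\mathbb Ee^Y\le e^{-sg^2/(4\theta)}$. If $\mu\ge\theta+g$, then $\mathbb Ee^{-Y}\le e^{-s\mu g^2/(12\theta^2)}$.*

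*Proof.* In the first case, $e^\lambda-1\le\lambda/(1-\lambda)$ gives $\ln\mathbb Ee^Y\le-s\frac{\lambda}{1-\lambda}\cdot\frac g2$. In the second, $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ gives
$$-\ln\mathbb Ee^{-Y}\ge s\frac{\lambda}{1+\lambda}\Big(\mu-\theta-\frac g2\Big)\ge s\cdot\frac{g}{3\theta}\cdot\frac{\mu g}{4\theta}.\qquad\square$$

A *$(\theta,g)$-batch* consists of $s=\lceil60\theta/g^2\rceil$ trials at one reward, and $Y$ is its *score*. By Lemma 1,
$$\mathbb Ee^Y\le e^{-5}\ \text{ if }\mu\le\theta-g,\qquad \mathbb Ee^{-Y}\le e^{-5\mu/\theta}\ \text{ if }\mu\ge\theta+g.\tag{1}$$

THRIFT uses two routines. Each has a cap on the number of reports, which is checked after every trial. A cap is therefore exceeded by at most $N$.

**CLIMB$(S,\theta,g)$** scans a set $S$ of indices upwards from its minimum. It runs $(\theta,g)$-batches at the current index, and advances as soon as the scores at that index have a negative sum. Put $H=200|S|$. The routine returns the current index when it reaches $\max S$, has run $H$ batches, or has received more than $Hs\theta$ reports.

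**Lemma 2.** *With probability at least $0.99$, the output $v$ of CLIMB satisfies $v=\max S$ or $\mu_v>\theta-g$. The probability that CLIMB advances past at least $j$ indices with mean at least $\theta+g$ is at most $100^{-j}$.*

*Proof.* Give each index $k$ its own infinite sequence of independent batches. Let $\tau_k$ be the first time their scores have a negative sum.

If $\mu_k\le\theta-g$, then (1) gives $\Pr(\tau_k>i)\le e^{-5i}$, so $\mathbb E\tau_k\le2$. These indices form a prefix of $S$. By Markov's inequality their times sum to less than $H$ with probability at least $0.99$. On that event they yield fewer than $Hs\theta$ reports, because each ends with a negative total score. So neither cap stops the scan within the prefix.

If $\mu_k\ge\theta+g$, then $\Pr(\tau_k<\infty)\le\sum_{i\ge1}e^{-5i}<0.01$. Apply this to the first $j$ such indices, which are independent. $\square$

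**SCREEN$(u,\theta,g,G,M)$** builds a shortlist $S$. Here $G\ge2$ sets the degree of caution. Put $q=1/(3G)$ and $\Lambda=\ln(1/(2q))\ge\max\{1,\ln G\}$. Start with $S=\{u\}$ and weights $w_k=1$ for $1\le k<u$. While some weight is positive:

1. Select the least $k$ with $w_1+\dots+w_k\ge q\sum_jw_j$, and add it to $S$.
2. Run a $(\theta,g)$-batch at $k$. Put $L=e^{\min(Y,\Lambda)}$ and $R=(1-qL)/(1-q)$.
3. Multiply the weights below $k$ by $L$ and those above $k$ by $R$. Set $w_k=0$.

The routine also stops once it has run $\lceil200q^{-1}\ln K\rceil$ batches, or has received more than $200s(\theta/q+M/\Lambda)\ln K$ reports. It returns $S$.

The update is designed so that a batch with a large turnout makes enough progress to justify its cost.

**Lemma 3.** *Call $z\le u$ a witness if $\mu_{z-1}<\theta+g$, and either $z=u$ or $\mu_z>\theta-g$. If $\mu_{u-1}\le M$, then $S$ contains a witness with probability at least $0.98$.*

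*Proof.* If $\mu_{u-1}\le\theta-g$, then $u$ is a witness. Otherwise let $\kappa<u$ be the least index with $\mu_\kappa>\theta-g$, which is a witness. Run the routine without its caps, and let $\tau$ be the number of batches before a witness is first selected. No index is selected twice and $L,R>0$, so $\tau<K$.

The fractions of weight strictly below and strictly above the selected index are at most $q$ and $1-q$. Since $qL+(1-q)R=1$, the total weight never increases. Hence $\ln w_\kappa$ starts at $0$ and never exceeds $\ln K$. Each of the first $\tau$ selected indices $k$ is of one of two kinds.

*Case $k<\kappa$.* Here $\mu_k\le\theta-g$, and $w_\kappa$ is multiplied by $R$. Since $qL\le1/2$, we have $\ln R\ge q-2qL$. By (1), the expected gain in $\ln w_\kappa$ is at least $q/2$. The expected number of reports is at most $s\theta$.

*Case $k>\kappa$.* As $k$ is not a witness, $\mu_k\ge\mu_{k-1}\ge\theta+g$. Now $w_\kappa$ is multiplied by $L$. Put $b=\min\{\Lambda,5\mu_k/\theta\}\ge1$. Then
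$$\ln L\ge b-(b-Y)^+\ge b-e^{b-Y-1}.$$
By (1), the expected gain is at least $b-1/e\ge b/2$. The expected number of reports is $s\mu_k\le sb\max\{M/\Lambda,\theta/5\}$.

In both cases the conditional expected gain is at least $q/2$, and the conditional expected number of reports is at most $2s(\theta/q+M/\Lambda)$ times that gain. By optional stopping, $\mathbb E\tau\le2q^{-1}\ln K$, and the first $\tau$ batches yield at most $2s(\theta/q+M/\Lambda)\ln K$ reports in expectation. Two applications of Markov's inequality finish the proof. $\square$

For a trial budget $T$, define
$$T_0=\ln K+\frac{\ln(K/\delta)}{\varepsilon^2d},\qquad \Gamma=4+\min\Big\{\frac Nd,\frac T{\ln K}\Big\},\qquad \Pi(T)=\frac{\ln(K/\delta)}{\varepsilon^2}+N+\frac{N\ln K}{\ln\Gamma}.$$

Algorithm 1 first limits the price, then limits the turnout, and only then searches at accuracy $\varepsilon$ over the remaining rewards.

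---

**Algorithm 1** THRIFT

Set $G=\sqrt\Gamma$, $g=\varepsilon d/8$ and $\theta=a+3g$. For attempts $i=1,2,\dots$:

1. $u_0\leftarrow\text{CLIMB}(D,\theta,g)$, where $D$ consists of $K$ and the powers $1,2,4,\dots$ below $K$.
2. $u_1\leftarrow\text{CLIMB}(\text{SCREEN}(u_0,4d,d,G,N),\,2d,\,d)$.
3. $v\leftarrow\text{CLIMB}(\text{SCREEN}(u_1,\theta+2g,g,2,5d),\,\theta,\,g)$.
4. Put $n_i=\lceil12dg^{-2}\ln(2^{i+4}/\delta)\rceil$. Unless $v=K$, test that $n_i$ trials at $v$ total at least $n_i(a+g)$. Unless $v=1$, test that $n_i$ trials at $v-1$ total less than $n_i(d-g)$. End a test early once its total reaches its threshold.
5. Return $v$ if no test failed.

---

**Theorem 1.** *There is an absolute constant $C$ such that, in the model above and for every $T\ge T_0$, THRIFT is $\delta$-correct. On every population its expected number of trials is at most $CT$, and its expected total payment is at most $C\,r^*\,\Pi(T)$.*

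*Proof.* *Correctness.* If $v$ is invalid, then either $\mu_{v-1}\ge d$, or $v<K$ and $\mu_v<a$. By Lemma 1, the corresponding test passes with probability at most $2^{-i-4}\delta$. These probabilities sum to less than $\delta$.

*Success of an attempt.* With probability at least $0.99$, step 1 gives $u_0=K$ or $\mu_{u_0}>a+2g$.

In step 2, with probability at least $0.98$, the shortlist contains an index $z$ with $\mu_{z-1}<5d$, and with $z=u_0$ or $\mu_z>3d$. By Lemma 2, CLIMB passes $z$ with probability at most $0.01$. So, with probability at least $0.96$,
$$\mu_{u_1-1}<5d,\qquad\text{and}\qquad u_1=u_0\ \text{ or }\ \mu_{u_1}>d.$$
Given this, Lemma 3 applies in step 3 with $M=5d$. The same argument gives, with probability at least $0.96$,
$$\mu_{v-1}<\theta+3g=d-2g,\qquad\text{and}\qquad v=u_1\ \text{ or }\ \mu_v>a+2g.$$
Together these events imply $v=K$ or $\mu_v>a+2g$. Each test then fails with probability at most $2^{-i-4}\delta$. Hence every attempt ends the algorithm with probability at least $1/2$.

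*Trials and reports in an attempt.* The caps give the following bounds on every run, successful or not. Write $s_*=1+1/(\varepsilon^2d)$, and note that the batches in step 2 have at most 240 trials.

| Step | Trials | Reports |
|---|---|---|
| 1 and 3 | $O(s_*\ln K)$ | $O(s_*d\ln K+N)$ |
| 2 | $O(G\ln K)$ | $O(dG\ln K+N\ln K/\ln G+N)$ |
| 4 | $2n_i$ | $2n_id+2N$ |

We have $G\ln K\le\Gamma\ln K\le5T$. Also $G\ln G\le\Gamma\le5N/d$, so $dG\le10N/\ln\Gamma$. Thus attempt $i$ uses $O(iT)$ trials and receives $O(i\,\Pi(T))$ reports.

*Payment.* No reward posted in an attempt exceeds $r_{u_0}$. If the demand cannot be met, then $r_{u_0}\le r_K=r^*$. Otherwise, the first member of $D$ at or above $k^*$ has reward at most $2r^*$, and each later member at most doubles the reward. All these members have mean at least $d\ge\theta+g$. By Lemma 2,
$$\mathbb E\,r_{u_0}\le r^*\sum_{j\ge0}2^{j+1}100^{-j}\le3r^*.$$
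Attempt $i$ uses fresh trials and is reached with probability at most $2^{1-i}$. Summing over $i$ proves both bounds. $\square$

### Optimality of THRIFT

For laws $P,Q$, let $I(q;P,Q)$ be the mutual information, in nats, between a Bernoulli$(q)$ bit and a sample drawn from $Q$ if the bit is 1 and from $P$ otherwise. It is continuous in all its arguments and concave in $q$. It is at most the binary entropy $h(q)$, and at most $\mathrm{KL}(Q\|P)$.

For $0\le x<a$ and $d\le y\le N$, the *step population* with threshold $\kappa$ has $P_k=\mathsf B_x$ for $k<\kappa$ and $P_k=\mathsf B_y$ for $k\ge\kappa$. Its only valid index is $\kappa$.

**Lemma 4.** *Suppose a $\delta$-correct strategy has at most $T$ expected trials, and expected payment at most $Wr^*$, on every population. For all such $x,y$ and all $2\le n\le K$, there are $t\in[0,T]$ and $q\in[0,1]$ with*
$$t\,I(q;\mathsf B_x,\mathsf B_y)\ge(1-\delta)\ln n-\ln2,\qquad (1-n/K)\,t\,\big((1-q)x+qy\big)\le W.$$

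*Proof.* Draw $\kappa$ uniformly from the top $n$ indices. Call a trial *relevant* if it is at one of those indices. Let $t$ be the expected number of relevant trials, and $qt$ the expected number at indices at least $\kappa$.

Other trials reveal nothing about $\kappa$. Given the history and the strategy's randomness, a relevant trial is at an index at least $\kappa$ with some probability $q'$, and it reveals $I(q';\mathsf B_x,\mathsf B_y)$. By the chain rule and concavity, the transcript has information at most $tI(q;\mathsf B_x,\mathsf B_y)$ about $\kappa$. Fano's inequality gives the first claim.

Relevant trials yield $t((1-q)x+qy)$ reports in expectation. Each report costs $r_k\ge r_Kk/K\ge(1-n/K)r_K$, and $r_K\ge r^*$. This gives the second claim. $\square$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $N\ge2d$, $\varepsilon\le1/2$, $\delta\le1/4$ and $K\ge32$. If a $\delta$-correct strategy has at most $T$ expected trials, and expected payment at most $Wr^*$, on every population, then $T\ge cT_0$ and $W\ge c\,\Pi(T)$.*

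*Proof.* It suffices to prove each term separately. Take $x=(1-3\varepsilon/2)d\ge d/4$. Bounding each reporter's divergence by its $\chi^2$ divergence gives
$$\mathrm{KL}(\mathsf B_d\|\mathsf B_x)\le\frac{(d-x)^2}{x(1-x/N)}\le18\varepsilon^2d.$$
We use Lemma 4 with $n=\lfloor K/2\rfloor$, for which $(1-\delta)\ln n-\ln2\ge\frac14\ln K$.

With $y=d$, we obtain $t\min\{\ln2,18\varepsilon^2d\}\ge\frac14\ln K$ and $W\ge xt/2$. So $T=\Omega(\ln K+\ln K/(\varepsilon^2d))$ and $W=\Omega(\ln K/\varepsilon^2)$.

Next compare the thresholds $K-1$ and $K$. These populations differ only at index $K-1$, whose reward is $r^*$ in the first of them. Let $\nu$ be the expected number of trials at that index in the first population. For $y=d$, the chain rule for divergence and data processing give
$$18\varepsilon^2d\,\nu\ge(1-2\delta)\ln\frac{1-\delta}\delta=\Omega(\ln(1/\delta)).$$
Since $T\ge\nu$ and $W\ge d\nu$, this yields the terms in $\ln(1/\delta)$. For $y=N$, the two runs can be coupled to agree until $K-1$ is posted. That must happen with probability at least $1-2\delta$, so $W\ge N/2$.

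Finally apply Lemma 4 with $y=N$. We may assume $W\le N\ln K$. Then $t\le2W/x\le8(N/d)\ln K$, and also $t\le T$, so $t\le8\Gamma\ln K$. For $0<p\le1/2$ we have $h(q)\le q\ln(1/p)+2p$. Choosing $p=1/(128\Gamma)$ gives
$$\tfrac14\ln K\le t\,h(q)\le qt\ln(128\Gamma)+\tfrac18\ln K.$$
Therefore $W\ge Nqt/2\ge N\ln K/(16\ln(128\Gamma))$. $\square$

### Exact Constants: SHARP-THRIFT

Now fix $N,d,\varepsilon$ and $0<r_{\min}<r_{\max}$. Let $K\to\infty$, with $\delta\to0$ and $\ln(1/\delta)=o(\ln K)$.

A pair $(\alpha,\beta)$ of positive reals is *achievable* if some sequence of $\delta$-correct strategies has at most $(\alpha+o(1))\ln K$ expected trials and at most $(\beta+o(1))r^*\ln K$ expected payment, uniformly over populations. Write $I_y(q)=I(q;\mathsf B_a,\mathsf B_y)$.

**Theorem 3.** *In this regime, $(\alpha,\beta)$ is achievable if and only if, for every $y\in[d,N]$, some $q\in[0,1]$ satisfies*
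$$\alpha I_y(q)\ge1\qquad\text{and}\qquad\beta I_y(q)\ge(1-q)a+qy.\tag{2}$$

Here $y$ is the turnout caused by overshooting, and $q$ is the fraction of trials that overshoot. The best $q$ depends on $y$, which is unknown and can change as the search narrows. The theorem says that this uncertainty costs nothing at leading order.

We first show that identical reporters are the least informative.

**Lemma 5.** *Let $a<y\le N$. If the turnout laws $P$ and $Q$ have means at most $a$ and at least $y$ respectively, then $I(q;P,Q)\ge I_y(q)$.*

*Proof.* Assume $0<q<1$ and $y<N$. Then $\mathsf B_y(j)/\mathsf B_a(j)=e^{c_0+c_1j}$ with $c_1>0$. Put
$$\phi_1(j)=-\ln\big(q+(1-q)e^{-c_0-c_1j}\big),\qquad\phi_0(j)=-\ln\big(1-q+qe^{c_0+c_1j}\big).$$
Both functions are concave, $\phi_1$ increases, and $\phi_0$ decreases. Since $qe^{\phi_1}+(1-q)e^{\phi_0}=1$, they define a candidate posterior for the bit. The divergence of the true posterior from this candidate is non-negative, so
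$$I(q;P,Q)\ge q\,\mathbb E_Q\phi_1+(1-q)\,\mathbb E_P\phi_0.$$
Among turnout laws with a given mean, the binomial minimizes the expectation of every concave function (Hoeffding 1956, Theorem 3). By this and monotonicity, the right side is at least $q\mathbb E_{\mathsf B_y}\phi_1+(1-q)\mathbb E_{\mathsf B_a}\phi_0=I_y(q)$.

If $y=N$, then $Q=\mathsf B_N$. Apply the case just proved to $\mathsf B_{y'}$ and let $y'\uparrow N$. $\square$

The next routine is posterior matching with a random shift.

**LOCATE** takes indices $k_0<\dots<k_n$, laws $\tilde P,\tilde Q$ with full support on $\{0,\dots,N\}$, a quantile $q$ and a length $J$. Let $\bar P=(1-q)\tilde P+q\tilde Q$ have mean $\bar\mu$, and write $I=I(q;\tilde P,\tilde Q)$. Draw $\sigma$ uniformly from $(0,n)$, and let $f_0$ be the uniform density on $(0,2n]$. For $t=1,\dots,J$:

1. Let $z_t$ be the $q$-quantile of $f_{t-1}$, and let $j_t$ be $\lfloor z_t-\sigma\rfloor$ clipped to $[0,n]$.
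2. Run a trial at index $k_{j_t}$ and observe $X_t$.
3. Obtain $f_t$ by multiplying $f_{t-1}$ by $\tilde Q(X_t)/\bar P(X_t)$ on $(0,z_t]$, and by $\tilde P(X_t)/\bar P(X_t)$ elsewhere.

The output is the set of positions $S=\{0,n,j_1,\dots,j_J\}$.

**Lemma 6.** *For each $\gamma\in(0,1/2)$ there is $c=c(\gamma,N)>0$ with the following property. Suppose that:*

- *$q\in[\gamma,1-\gamma]$, and the mean of $\tilde Q$ exceeds that of $\tilde P$ by at least $\gamma$;*
- *$J(I-\gamma)>\ln(2n)$;*
- *for some $j^*\in\{1,\dots,n\}$, we have pointwise $P_{k_j}\le e^{c/2}\tilde P$ for $j<j^*$, and $P_{k_j}\le e^{c/2}\tilde Q$ for $j\ge j^*$.*

*Then, with probability at least $1-10e^{-cJ/2}$, the set $S$ contains $j^*-1$ and $j^*$, and $\sum_tX_t\le J(\bar\mu+\gamma)$.*

*Proof.* Put $\Theta=j^*+\sigma$ and $U_t=\mathbf 1\{z_t\ge\Theta\}$. Then $U_t=1$ exactly when $j_t\ge j^*$.

Consider first an ideal model in which $\Theta$ is uniform on $(0,2n]$, and $X_t$ is drawn from $\tilde Q$ if $U_t=1$ and from $\tilde P$ otherwise. In this model $f_t$ is the posterior density of $\Theta$ given $X_1,\dots,X_t$. Hence the $X_t$ are independent with law $\bar P$.

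Let $m_0,m_1$ be the means of $\tilde P,\tilde Q$, and let $D_0,D_1\in[0,\ln(1/\gamma)]$ be their divergences from $\bar P$. Then $I=(1-q)D_0+qD_1$. Put $\iota_t=\ln(f_t(\Theta)/f_{t-1}(\Theta))$. Given $\Theta$ and the past, $X_t$ has mean $m_{U_t}$ and $\iota_t$ has mean $D_{U_t}$.

For any $\rho>0$, the following three bounds hold except with probability $5e^{-cJ}$, where $c>0$ depends only on $\rho,\gamma,N$:
$$\Big|\sum_t(X_t-\bar\mu)\Big|\le\rho J,\qquad\Big|\sum_t(X_t-m_{U_t})\Big|\le\rho J,\qquad\sum_t(\iota_t-D_{U_t})\ge-\rho J.$$
The first two follow from the Azuma–Hoeffding inequality. For the third, note that $\iota_t\le\ln(1/\gamma)$ and that $e^{-\iota_t}$ has conditional mean 1. So $e^{|\iota_t-D_{U_t}|}$ has conditional mean bounded in terms of $\gamma$. It follows that $e^{-\lambda(\iota_t-D_{U_t})}$ has conditional mean at most $1+O_\gamma(\lambda^2)$ for $0\le\lambda\le1/2$, and Chernoff's method applies.

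The first two bounds give $|\sum_tU_t-qJ|\le2\rho J/\gamma$. For $\rho$ small enough in terms of $\gamma$, we obtain $\sum_t\iota_t\ge J(I-\gamma)$. Thus
$$f_J(\Theta)>1\qquad\text{and}\qquad\sum_tX_t\le J(\bar\mu+\gamma).\tag{3}$$
The true law of $(\Theta,X_1,\dots,X_J)$ has density at most $2e^{cJ/2}$ relative to the ideal law. So (3) fails with true probability at most $10e^{-cJ/2}$.

Finally, $f_J$ is constant on the intervals between consecutive points of $\{0,2n,z_1,\dots,z_J\}$. By (3), the interval $(z,z']$ containing $\Theta$ has length less than 1. Hence $\lfloor z-\sigma\rfloor=j^*-1$ and $\lfloor z'-\sigma\rfloor=j^*$. Since $z>\Theta-1>0$, the point $z$ is some $z_t$. Either $z'$ is also some $z_t$, or $z'=2n$, which forces $j^*=n$. In both cases $j^*-1,j^*\in S$. $\square$

We use the following consequence of Gretta and Price (2024, Theorem 1.1). Fix $\tau\in(0,1)$ and $0<\varepsilon'<\min(\tau,1-\tau)/2$. Given $n$ coins with biases $0=p_1\le\dots\le p_n=1$, at most $O(\ln(n/\delta'))$ flips suffice to find, with probability $1-\delta'$, an $i$ with $p_i<\tau+\varepsilon'$ and $p_{i+1}>\tau-\varepsilon'$.

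**BRACKET** applies this to a sorted list of rewards, with $\tau=(a+d)/(2N)$ and $\varepsilon'=\varepsilon d/(8N)$. A trial counts as heads with probability $X/N$, and the two ends of the list are replaced by constant coins. It returns two consecutive members of the list. With probability $1-\delta'$, both of the following hold:

- the lower member is the first one, or has mean below $d-3\varepsilon d/8$;
- the upper member is the last one, or has mean above $a+3\varepsilon d/8$.

In Algorithm 2, indices above $K$ are copies of $K$, both in trials and in the output. Index $0$ yields zero reports at no cost.

---

**Algorithm 2** SHARP-THRIFT, with target $(\alpha,\beta)$ and constants $\eta,\xi,m$

Set $n=\lceil K^{1/m}\rceil$, $\delta'=\delta/(4m)$ and $(l,u)=(0,n^m)$. Run $m$ stages as follows, then return $u$.

1. Form empirical laws $\hat P,\hat Q$ at $l,u$, each with $\ell_1$ error at most $\xi/N$ with probability $1-\delta'$. If $\hat P$ has mean above $a+\xi$, return $l$. If $\hat Q$ has mean below $d-\xi$, return $u$.
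2. Put $\tilde P=(\hat P+2\xi)/(1+2(N+1)\xi)$, and define $\tilde Q$ likewise. Choose $q$ with
$$(\alpha+\eta)I\ge1,\qquad(\beta+\eta)I\ge\bar\mu.\tag{4}$$
If there is no such $q$, return $u$.
3. Run LOCATE on $k_j=l+j(u-l)/n$, $0\le j\le n$, with $J=\lceil(1+\eta)\ln(2n)/I\rceil$.
4. Run BRACKET on the positions in $S$. If the returned positions are not adjacent integers, run it again on all positions from the lower to the upper. Replace $(l,u)$ by the resulting pair $(k_{j-1},k_j)$.

---

*Proof of Theorem 3.* *Necessity.* Fix $y$. Apply Lemma 4 with $x=a(1-1/K)$ and $n=\lceil K/\ln K\rceil$. It gives $t$ and $q$ with
$$t\le(\alpha+o(1))\ln K,\qquad tI(q;\mathsf B_x,\mathsf B_y)\ge(1-o(1))\ln K,\qquad t\big((1-q)x+qy\big)\le(\beta+o(1))\ln K.$$
Any limit point of these values of $q$ satisfies (2).

*Choice of constants.* Assume (2), and fix $\eta\in(0,1)$. Let $\mathcal C$ be the set of pairs of turnout laws with means at most $a$ and at least $d$ respectively. By Lemma 5, each pair in $\mathcal C$ admits a $q$ with $\alpha I\ge1$ and $\beta I\ge\bar\mu$. By uniform continuity, every pair of laws within some fixed distance of $\mathcal C$ admits a $q$ satisfying (4), and has a gap of at least $\varepsilon d/2$ between its means. Call such pairs *admissible*.

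Any $q$ satisfying (4) has $h(q)\ge I\ge1/(\alpha+1)$. Choose $\gamma>0$ so small that all such $q$ lie in $[\gamma,1-\gamma]$, and $\gamma<\min\{\varepsilon d/2,\ \eta/(2\alpha+2)\}$. Then $J(I-\gamma)>\ln(2n)$. Let $c$ be given by Lemma 6.

If the estimates in step 1 are accurate and the algorithm does not return there, then
$$\mu_l\le a+2\xi,\qquad\mu_u\ge d-2\xi.\tag{5}$$
By adjusting response probabilities and coupling as in Observation 1, we see that $(\tilde P,\tilde Q)$ is then within distance $O(N\xi)$ of $\mathcal C$. Choose $\xi\le\varepsilon d/8$ small enough that this makes the pair admissible, and that $2(N+1)\xi\le c/2$. The constant $m$ is chosen last.

*Correctness.* With probability at least $1-\delta$, all estimates and all calls to BRACKET succeed. Work on this event. Every stage then preserves the invariant
$$\mu_l<d,\qquad\text{and}\qquad\mu_u\ge a\ \text{ or }\ u\ge K.$$
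If step 1 returns $l$, then $a<\mu_l<d$. If it returns $u$, then $\mu_u<d$. Step 2 never returns, by admissibility. After $m$ stages, $u=l+1$. In each case the invariant shows that the output is valid.

*Most stages are clean.* Call a stage that passes step 1 *clean* if some $j^*\in\{1,\dots,n\}$ satisfies
$$\mu_{k_{j^*-1}}\le\mu_l+\xi\qquad\text{and}\qquad\mu_{k_{j^*}}\ge\mu_u-\xi.$$
A stage that is not clean reduces $\mu_u-\mu_l$ by more than $\xi$, whichever adjacent pair it selects. This difference lies in $[0,N]$ and never increases. So at most $N/\xi$ stages are not clean, however large $m$ is.

*Cost of a clean stage.* For $j<j^*$, Observation 1 gives the pointwise bounds
$$P_{k_j}\le P_l+\xi\le\hat P+2\xi\le e^{c/2}\tilde P.$$
The same holds with $\tilde Q$ for $j\ge j^*$. So Lemma 6 applies. Since $J\to\infty$, its conclusion holds in all clean stages except with probability $o(1)$.

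By (5), positions below $j^*$ have mean at most $a+3\varepsilon d/8$, and the others have mean at least $d-3\varepsilon d/8$. As $j^*-1,j^*\in S$, the first call to BRACKET returns this pair, and the second call is skipped. The first call uses $O(\ln(J/\delta'))=o(\ln K)$ trials. Step 1 uses $O(\ln(1/\delta'))=o(\ln K)$ trials.

By (4), the stage therefore uses at most $(\alpha+O(\eta))\ln(2n)+o(\ln K)$ trials, and receives at most $(\beta+O(\eta))\ln(2n)+o(\ln K)$ reports. The constants in $O(\eta)$ depend only on $\alpha$ and $\beta$. After the first stage, $u-l\le n^{m-1}=o(K)$ and $\mu_l<d$. So every later reward is at most $(1+o(1))r^*$.

*Total cost.* On every run, each stage uses at most $C_1\ln n+o(\ln K)$ trials, where $C_1$ does not depend on $m$. Each trial costs at most $Nr_{\max}\le N(r_{\max}/r_{\min})r^*$. Since $m\ln(2n)=(1+o(1))\ln K$, we can choose $m$ so that the first stage and the stages that are not clean add at most $(\eta+o(1))\ln K$ trials and $(\eta+o(1))r^*\ln K$ payment.

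The exceptional events have probability $o(1)$, and on them the run still has only $O(\ln K)$ trials. Hence the expected costs are at most $(\alpha+O(\eta)+o(1))\ln K$ and $(\beta+O(\eta)+o(1))r^*\ln K$, uniformly over populations. Letting $\eta\to0$ sufficiently slowly with $K$ completes the proof. $\square$

## Analytical Evaluation

Our comparison is between proved or stated bounds; we report no experiments.

**Comparison with earlier strategies**

| Strategy | Order of trials | Order of payment bound |
|---|---|---|
| STOC-PISCES | $\varepsilon^{-2}\ln K\ln(1/\delta)$ | $Nr_{\max}$ per trial |
| Gretta–Price on batches | $\big(1+\frac1{\varepsilon^2d}\big)\ln(K/\delta)$ | $Nr_{\max}$ per trial |
| THRIFT (in expectation) | any $T\ge T_0$ | $r^*\,\Pi(T)$ in total |

The first two works state no payment bound, so the table shows the trivial one. Even at the smallest budget $T=T_0$, THRIFT pays $O(r^*(\varepsilon^{-2}\ln(K/\delta)+N\ln K))$. More time reduces the second term, until $T$ reaches the order of $(N/d)\ln K$.

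**Effectiveness of SHARP-THRIFT** In the regime of Theorem 3, the least achievable constants are
$$\alpha^*=\frac1{\max_qI_d(q)},\qquad\beta^*=\sup_{d\le y\le N}\ \min_{0<q<1}\frac{(1-q)a+qy}{I_y(q)}.$$
Indeed, Lemma 5 gives $I_y\ge I_d$, so $(\alpha^*,N\alpha^*)$ satisfies (2). The pair $(\beta^*/a,\beta^*)$ also satisfies (2). For fixed $d<N$ and $\varepsilon\to0$, a second-order expansion gives $I_d(q)\sim q(1-q)\varepsilon^2d/(2(1-d/N))$. Therefore
$$\alpha^*\sim\frac{8(1-d/N)}{\varepsilon^2d}.$$

**The value of counts** Suppose that a strategy sees each count only through a fixed, possibly randomized, one-bit rule. Lemma 4 then holds with the laws of that bit. If $N\ge2$ and $d<N$, the ratio $\mathsf B_d/\mathsf B_a$ takes $N+1\ge3$ distinct values. No bit is then a sufficient statistic, so data processing is strict for every $q\in(0,1)$. Such a strategy needs a leading constant strictly larger than $\alpha^*$.

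## Conclusions and Future Work

For independent reporters, we have bounded the money spent in learning a posted reward together with the number of trials. The bounds are tight up to absolute constants in the range of Theorem 2, and exact to leading order in the fine-grid regime of Theorem 3.

Three questions remain open. The lower-order terms of SHARP-THRIFT depend on $N$, $d$ and $\varepsilon$, and we have not tried to make them small. The exact region is not determined when $\ln(1/\delta)$ is comparable to $\ln K$. Finally, our model excludes reporters who withhold reports in order to raise future rewards, and a payment guarantee against such behaviour would need new ideas.
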